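# Which First-Order Properties Can GNNs with Global Readout Read from the Degrees?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks with global readout (ACR-GNNs) capture first-order (FO) properties outside the logic $\mathrm C^2$. The standard example, being a linear order, is recognised from vertex degrees. We ask which FO properties can be recognised in this way, and give a complete answer for undirected graphs. An FO property is determined by the degrees and features of the vertices if and only if it is definable in a logic that has no edge relation and compares degrees only where an Erdős–Gallai inequality is within a constant of being tight. This characterises, relative to FO, the ACR-GNNs with arbitrary readout whose aggregation counts messages. On featureless graphs it characterises all ACR-GNNs with one round of aggregation. Every such property is definable in $\mathrm C^3$, and two variables do not suffice.

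## 1 Introduction

An aggregate-combine-readout graph neural network (ACR-GNN) repeatedly updates a vector at each vertex, using an aggregation over its neighbours and a readout over the whole graph. Barceló et al. (2020) showed that these networks capture all of $\mathrm C^2$, the two-variable fragment of first-order logic (FO) with counting quantifiers. Hauke and Wałęga (2026) showed that they also capture strict linear orders, which lie outside $\mathrm C^2$. Funk and Kojelis (2026) obtained this with sums alone. They also proved that bounded aggregation reduces the FO expressive power to graded modal logic with global counting, whatever the readout.

That characterisation works by excluding the behaviour that goes beyond $\mathrm C^2$. The treatment of linear orders by Funk and Kojelis suggests a setting that retains it. They use the Gale–Ryser theorem to show that two homomorphism counts force the degrees of a linear order, and observe that no other graph has these degrees. Transitivity is thus verified without inspecting a single triple of vertices. *Which FO properties can be verified from the degrees alone?*

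Call an aggregation function *blind* if it depends only on the number of messages. Bounded aggregation reads messages but counts them only up to a threshold. Blind aggregation counts exactly but reads nothing.

Our first contribution is an exact characterisation of the FO properties of undirected graphs captured with blind aggregation and arbitrary readout (Theorem 1). They are those definable in a logic EG built from the Erdős–Gallai inequalities. Informally, a degree sequence is a word, FO sees only the places where these inequalities are almost tight, and it expresses exactly the star-free properties of what it sees. There is no bound on the degrees.

Our second contribution is that all these properties lie in $\mathrm C^3$. The third variable needed for linear orders is therefore the only extra variable that degrees can call for.

Section 2 fixes notation. Section 3 defines EG and states the characterisation. Section 4 reduces its hard direction to two propositions, which are proved in the appendix. Section 5 concludes.

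**Related Work.** Cuenca Grau, Feng and Wałęga (2026) characterise GNNs with bounded aggregation and bounded readout. Kuusisto and Lutz (2026) survey the area. We know of no earlier exact characterisation relative to FO for a class of ACR-GNNs that exceeds $\mathrm C^2$.

Graph classes determined by degree sequences have mostly been studied one at a time. Split graphs (Hammer and Simeone 1981), threshold graphs, hereditary unigraphs and weakly threshold graphs all have descriptions by Erdős–Gallai differences (see Barrus 2013, 2018). Theorem 1 shows that every FO class determined by degrees has a description of this kind. It covers in particular the classes given by finite degree-sequence-forcing sets of forbidden subgraphs (Barrus, Kumbhat and Hartke 2008). Ghosh et al. (2026) ask which problems on tournaments can be solved from the score sequence.

We borrow three ideas. Passing to equivalent companion graphs is standard in van Benthem–Rosen theorems (Rosen 1997), and Funk and Kojelis do so by rewiring. Proving definability of invariant properties through aperiodicity follows Benedikt and Segoufin (2009). The insertion in Appendix A adapts the composition of Tyshkevich (2000), under which Erdős–Gallai differences concatenate (Barrus 2018).

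## 2 Preliminaries

**Graphs.** Graphs are finite, undirected and loop-free, with vertex features from a fixed finite set $\Lambda$. We write $n$ for the number of vertices, $d(v)$ for the degree, and $\bar d(v)=n-1-d(v)$. The open and closed neighbourhoods are $N(v)$ and $N[v]$. A *realisation* of $G$ is a graph with the same vertices, features and degrees. We write $G\simeq H$ if some bijection preserves features and degrees. A classifier is *degree-invariant* if all such bijections preserve it.

**Graph Neural Networks.** An ACR-GNN starts from the features $f^{(0)}$ and computes, for a fixed number of layers,
$$f^{(i)}(v)=\mathsf{comb}_i\big(f^{(i-1)}(v),\ \mathsf{agg}_i\{\!\{f^{(i-1)}(u)\mid u\in N(v)\}\!\},\ \mathsf{read}_i\{\!\{f^{(i-1)}(u)\mid u\in V\}\!\}\big).$$
It then classifies $v$ by its last vector. All functions are arbitrary. It has *blind aggregation* if each $\mathsf{agg}_i$ depends only on the size of its argument.

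**First-order Logic.** A classifier is a formula with one free variable. $\mathrm C^3$ is FO with three variables and quantifiers $\exists^{\ge j}$. We write $\equiv_q$ for agreement on sentences of quantifier rank $q$.

We use a standard game argument (see Libkin 2004). Let $Z_1,\dots,Z_m$ be disjoint tuples of vertices. Suppose that the features and edges within $Z_i$, from $Z_i$ to the remaining vertices, and between $Z_i$ and $Z_j$ for $i<j$, do not depend on $i,j$. Then increasing $m$ preserves $\equiv_q$ once $m\ge2^q$. If the pattern between $Z_i$ and $Z_j$ is symmetric, $m\ge q$ suffices.

**Cuts.** A *cut* is a map $\sigma\colon V\to\{-1,0,1\}$. Let $\sigma^+$ and $\sigma^-$ be the preimages of $1$ and $-1$. A non-edge $uv$ costs $\max(0,\sigma(u)+\sigma(v))$, and an edge costs $\max(0,-\sigma(u)-\sigma(v))$. The total cost is the *slack*
$$\operatorname{sl}(\sigma)=|\sigma^+|\,(n-1-|\sigma^-|)-\sum_v\sigma(v)d(v).\tag{1}$$
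Order the vertices $v_1,\dots,v_n$ by non-increasing degree, and call $i$ the *rank* of $v_i$. The least slack with $|\sigma^+|=p$ is the *Erdős–Gallai difference*
$$\Delta_p=p(p-1)+\sum_{i>p}\min(p,d(v_i))-\sum_{i\le p}d(v_i).$$
It is attained when $\sigma^+=\{v_1,\dots,v_p\}$ and $\sigma^-$ consists of the other vertices of degree below $p$, together with any of those of degree $p$.

The Erdős–Gallai theorem, in the form of Koren (1973), says that an integer function $d$ on $V$ is the degree function of a graph if and only if its sum is even and (1) is non-negative for every cut.

The Gale–Ryser theorem says that non-negative row sums $r_1\ge r_2\ge\dots$ and column sums $c_j$ with equal totals belong to a 0/1 matrix if and only if $\sum_{i\le p}r_i\le\sum_j\min(p,c_j)$ for all $p$. We often use this special case:

**(GR)** An integer vector with entries in $[0,m]$ and sum $rm$ is the sum of the indicator vectors of $m$ sets of size $r$.

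## 3 ACR-GNNs with Blind Aggregation

Our main result is the following.

**Theorem 1.** *For an FO classifier $\varphi$ over undirected graphs, the following are equivalent:*

1. *$\varphi$ is captured by an ACR-GNN with blind aggregation;*
2. *$\varphi$ is degree-invariant;*
3. *$\varphi$ is equivalent to an EG classifier.*

*Moreover, every EG classifier is equivalent to a $\mathrm C^3$ classifier.*

Conditions 1 and 2 are easily seen to be equivalent. With blind aggregation, induction on the layers shows that the vector at $v$ depends only on its feature and degree and on the multiset of all such pairs. Conversely, one aggregation computes the degree, and one readout encodes this multiset as an integer.

On featureless graphs all messages in the first non-constant aggregation are equal. There, the theorem covers every ACR-GNN with only one such aggregation.

**Definition 2.** A *$k$-break* is an index $0\le p<n$ such that $\Delta_p\le k$ and either $p=0$ or $d(v_p)>d(v_{p+1})$. For a vertex $x$, let $u_k(x)$ be the largest $k$-break below the rank of $x$, and let $U_k(x)=\{v_1,\dots,v_{u_k(x)}\}$. Let $s_k^<(x)$ and $s_k^\le(x)$ count the vertices outside $U_k(x)$ of degree less than, respectively at most, $u_k(x)$.

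The logic *EG* is FO over equality, the features, and the binary atoms
$$y\in U_k(x),\qquad d(y)\ge u_k(x)+i,\qquad \bar d(y)\ge s_k^<(x)+i,\qquad \bar d(y)\ge s_k^\le(x)+i,$$
for $k\in\mathbb N$ and $i\in\mathbb Z$. It has no edge relation.

**Example 3.** Let $H_m$ consist of a clique $a_1,\dots,a_m$, an independent set $b_1,\dots,b_m$, and the edges $a_ib_j$ for $i\le j$. Then $U_0(a_i)=\{a_1,\dots,a_{i-1}\}$, and $b_{i-1}$ is the vertex of degree $u_0(a_i)$. So EG recovers the order underlying $H_m$.

EG classifiers are degree-invariant by definition. Although FO cannot compare degrees in general, it can make these particular comparisons.

**Proposition 4.** *Every atom of EG is definable in $\mathrm C^3$.*

*Proof.* Write $u\triangleright v$ if $|N(v)\setminus N[u]|$ is at most $k$ and less than $|N(u)\setminus N[v]|$. This is a $\mathrm C^3$ formula, and it implies $d(u)>d(v)$. The converse holds whenever a cut of slack at most $k$ has $\sigma(u)=1>\sigma(v)$. Indeed, each $w\in N(v)\setminus N[u]$ then gives $uw$ or $vw$ a positive cost.

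For a vertex $z$ put $W=\{u\mid u\triangleright z\}$. Call $z$ *good* if $u\triangleright v$ for all $u\in W$ and $v\notin W$, and
$$\sum_{v\in W}|W\setminus N[v]|+\sum_{v\notin W}\min\big(|W\setminus N(v)|,\,|N(v)\setminus W|\big)\le k.$$
This takes only bounded counting and three variables. The left side is the least slack with $\sigma^+=W$. Hence the sets $W$ of good vertices are exactly the sets $\{v_1,\dots,v_p\}$ for $k$-breaks $p$; given $p$, take $z=v_{p+1}$. So $y\in U_k(x)$ if and only if some good $z$ has $y\triangleright z$ but not $x\triangleright z$.

Finally, let $\sigma$ have slack at most $k$. For every $y$, one of the two set differences between $N(y)$ and $\sigma^+$ has at most $k+1$ elements. The same holds for $V\setminus N[y]$ and $\sigma^-$. Bounded counting of these differences defines the second atom. It therefore defines the sets counted by $s_k^<$ and $s_k^\le$, and then the last two atoms. ∎

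The rest of Theorem 1 follows from the next proposition.

**Proposition 5.** *Every degree-invariant FO classifier is equivalent to an EG classifier and to a $\mathrm C^3$ classifier.*

**Remark 6.** Two variables do not suffice. Threshold graphs, those without an induced $2K_2$, $C_4$ or four-vertex path, form a degree-invariant FO class. It contains $H_m$, but not the graph obtained by deleting $a_jb_{j+1}$ for $j=\lfloor m/2\rfloor$. The induction of Hauke and Wałęga applies to this pair when $m$ is large. After $\ell$ rounds of counting up to $c$, each vertex has the same $\mathrm C^2$ type in both graphs. Also, all $a_i$ with $\ell(c+2)<i<m-\ell(c+2)$ share a type, as do the corresponding $b_i$.

## 4 Degree Sequences as Words

Fix $q$, and let $\approx$ be the equivalence relation generated by $\simeq$ and $\equiv_q$. A degree-invariant sentence of rank $q$ is constant on $\approx$-classes. We describe these classes by words.

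Let $h$ be the largest $p$ with $d(v_p)\ge p$, or $0$ if there is none. Call $v_1,\dots,v_h$ *top* vertices and the others *bottom* vertices. Let $m_i$ and $s_i$ count the bottom vertices of degree exactly $i$ and at most $i$. Direct calculation gives
$$e_i:=\Delta_i-\Delta_{i-1}=\bar d(v_i)-s_{i-1}\qquad(1\le i\le h),\tag{2}$$
and $\Delta_i-\Delta_{i-1}=2(i-1-d(v_i))\ge0$ for $i>h$.

A *word of $G$* lists the bottom vertices of degree $0$ and then, for $i=1,\dots,h$, the vertex $v_i$ followed by the bottom vertices of degree $i$. Ties may be ordered arbitrarily. A bottom letter records a feature, and the letter of $v_i$ records its feature and $\Delta_i$.

By (2), a word of $G$ determines $G$ up to $\simeq$. By Erdős–Gallai, a non-empty word with non-negative labels $\Delta_i$ is *valid*, meaning that it is a word of some graph, exactly when
$$e_i\le e_{i+1}+m_i\quad(1\le i<h),\qquad e_h<m_h\quad(\text{if }h>0),\qquad \Delta_h\text{ is even}.\tag{3}$$

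We treat small and large differences separately.

**Proposition 7.** *Let $\varphi$ be a degree-invariant FO sentence and $\ell\in\mathbb N$. The valid words with all $\Delta_i\le\ell$ whose graphs satisfy $\varphi$ form a language definable in FO with order.*

A *$k$-cell* starts at a top letter $v_{t+1}$ with $\Delta_t\le k<\Delta_{t+1}$.

* If there is a least $t'\in(t,h]$ with $\Delta_{t'}\le k$, the cell is the factor from $v_{t+1}$ to $v_{t'}$. We call it *split*. Its *sides* $A$ and $B$ are its top and its bottom vertices.
* Otherwise the cell is the whole remaining suffix. We call it *central*, and let both $A$ and $B$ be its vertex set.

Put $\rho(v)=d(v)-t$ on $B$ and $\bar\rho(v)=\bar d(v)-s_t$ on $A$. In a split cell, extend these by letting $\rho(v)+\bar\rho(v)$ be the size of the other side. All these numbers are positive, since
$$\min_A\bar\rho=e_{t+1}\quad\text{and, in a split cell,}\quad\min_A\rho=-e_{t'}.\tag{4}$$

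The *height* of a cell is its largest $\Delta_i$. Its *$R$-type* records whether it is split, $\Delta_t$, and $\Delta_{t'}$ if defined. It also records, up to the threshold $R$, how many vertices have each combination of side, feature, $\min(\rho,R)$ and $\min(\bar\rho,R)$.

**Proposition 8.** *For every $q$ there are $k\le k_2\le N_2$ with the following property. Call a $k$-cell* tall *if its height exceeds $k_2$. Replacing a tall cell of a valid word by a tall cell of the same $N_2$-type gives a valid word, and the graphs of the two words are $\approx$-equivalent.*

Proposition 8 is the main step. We find a realisation with a repeated part that FO cannot count. We then enlarge this part and spend its new edges on rewiring the rest of the cell. When no degree occurs often, the repeated part comes from arithmetic progressions of degrees.

*Proof of Proposition 5.* Treat the free variable as a feature carried by exactly one vertex, and let $q$ be the rank of the resulting sentence $\varphi$. Break ties in words by a fixed order on features. *Reduce* a word by replacing each tall cell with a fixed representative of its $N_2$-type. Reduced words have bounded differences. By Propositions 7 and 8, there is an $r$ such that $\varphi$ depends only on the $\equiv_r$-class of the reduced word. We show that EG determines this class.

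*Segments.* A *joint* is a $k_2$-break $p\le h$, except those with $\Delta_p>k$ and $v_p$ in a tall cell. For each joint $p$, cut the word after the bottom letters of degree $p$. Call the pieces *segments*.

By (2), $e_i$ is non-increasing along top vertices of equal degree. So if a tall cell starts inside a degree class, then $\Delta$ rises strictly from the start of that class. This start is a $k$-break at most $k$ positions earlier. The symmetric statement holds at the end of the cell. Here we use that a class with both top and bottom vertices has $e_h=m_h-1\ge0$, and so contains no descent.

Hence each segment after the initial one, which consists of the isolated vertices, has one of two forms.

* **(a)** Its top vertices have equal degree, and $\Delta\le k_2$ throughout.
* **(b)** It is $uCv$ with $C$ a tall cell. Each of $u,v$ has at most $k$ top letters, which belong to the first and the last degree class of $C$ respectively.

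*Labels.* Fix a large $R$. Label each vertex between consecutive joints $p<p'$ by its feature, by $\Delta_p$ and $\Delta_{p'}$, and by whether it is top. Add the numbers
$$d(v)-p,\qquad \bar d(v)-s_p,\qquad p'-d(v),\qquad s_{p'-1}-\bar d(v),$$
truncated to $[-R,R]$. After the last joint, keep only the feature, $\Delta_p$ and the first two numbers. In the initial segment keep only the feature. The *profile* of a segment counts its labels up to $R$.

In form (a), $e_i$ vanishes except at the first $k_2$ and last $k_2$ top letters. At most $2k_2$ bottom letters precede the last top letter, and they lie in or next to these two stretches. After the last joint there is no descent, and $m_h=e_h+1$. So the profile determines the segment up to the lengths of long runs of a single letter. In particular, it determines the form.

In form (b), equation (2) lets us compute $\Delta$ from either end until it exceeds $k$. So the profile determines $u$, and it determines $v$ up to long final runs. It also determines the $N_2$-type of $C$, because $\rho$ and $\bar\rho$ differ from the label entries by known amounts of at most $k$.

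Thus, for large $R$, segments with equal profiles have $\equiv_r$-equivalent reductions. Let $S(G)$ be $V$ with its labels and the total preorder given by the segments. By composing games, $\varphi$ depends only on the $\equiv_{r+R}$-class of $S(G)$. It is therefore equivalent to an FO formula over $S(G)$.

*Definability.* Put $p=u_{k_2}(x)$. Then $p\le h$ if and only if all of $U_{k_2}(x)$ has degree at least $p$. For $j\le k_2$, we have $\Delta_p\le j$ if and only if $U_j(x)=U_{k_2}(x)$.

Say that $x$ *rises* if $\Delta$ exceeds $k_2$ at a top vertex of the degree class following $p$. This happens within $k_2+1$ steps or never. By (2), it is expressible by bounded counting of vertices that satisfy atoms relative to $x$. A $k_2$-break $p=u_{k_2}(x)\le h$ is a joint if and only if $\Delta_p\le k$ or no $z$ with $U_k(z)=U_k(x)$ rises.

The letters before this joint are $U_{k_2}(x)$ and the vertices of degree at most $p$. This defines the preorder. The labels are given by atoms relative to the two nearest joints. So $\varphi$ is equivalent to an EG classifier.

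These definitions use three variables and counting over binary atoms. By Proposition 4 they are in $\mathrm C^3$. The FO type of a given rank of a vertex in $S(G)$ is determined by its label and by the type of its position in the word of segments, each labelled with truncated counts. On words, three variables suffice for formulas with one free variable (Immerman and Kozen 1989). Hence $\varphi$ is in $\mathrm C^3$. ∎

## 5 Conclusion

We have determined the FO properties of undirected graphs that an ACR-GNN can obtain from degrees and arbitrary readout. They exceed $\mathrm C^2$ because almost tight Erdős–Gallai inequalities expose an order, and they stay within $\mathrm C^3$.

We have not tried to bound the size of the translation into EG. The corresponding question for directed graphs with in- and out-degrees remains open; there the degrees can expose two independent orders. It would also be interesting to know which EG classifiers are captured by the simple sum networks studied by Funk and Kojelis.

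## A Proof of Proposition 7

A regular language is FO-definable if, for some $j$, the words $uw^jv$ and $uw^{j+1}v$ always agree on membership (Schützenberger 1965; McNaughton and Papert 1971). We verify both conditions.

*Regularity.* Given a word, let $T$ be the graph in which two positions are adjacent exactly when the earlier one is top. Every prefix defines a cut, with value $1$ on its top letters, $-1$ on its bottom letters and $0$ elsewhere. Its slack is some $\Delta_i\le\ell$. So any graph of the word differs from $T$ in a set of pairs of which at most $\ell$ cross each gap.

Such a set splits into $2\ell$ families of disjoint intervals, each coded by two sets of positions. A monadic second-order sentence can guess these sets and check (3), the degrees and $\varphi$. By Büchi's theorem (see Libkin 2004), the language is regular.

*Aperiodicity.* By (3), the validity of $uw^jv$ does not depend on $j$ once $j\ge j_0=2\ell+3$. Assume these words are valid.

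If $w$ has a top letter, write $w=w_1w_2$, where $w_1$ ends in a top letter whose label $\delta$ is least. Put $z=w_2w_1$. We seek a bipartite graph between the top and bottom letters of $z$ with these degrees:

* a bottom letter has as many neighbours as there are top letters before it in $z$;
* the $i$-th top letter has degree $b_i-e_i$, where $b_i$ counts the bottom letters after it in $z$, and $e_1$ is measured from $\delta$.

The top degrees are non-increasing by (3), and the last is non-negative by the choice of $\delta$. The Gale–Ryser inequalities say that every label in $z$ is at least $\delta$, and the totals agree. So this graph exists. Make the top letters a clique.

Take a graph for $uw^{j_0}v$ and insert $j-j_0$ copies of $z$ after $uww_1$. Give all remaining new pairs the status they have in $T$. By (2), the result is a graph for $uw^jv$. Its $\equiv_q$-class is constant for $j\ge j_0+2^q$, where $q$ is the rank of $\varphi$. If $w$ has no top letter, insert copies of $w$ in the same way. ∎

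## B Proof of Proposition 8

Assume $q\ge3$, and fix constants
$$c_1\ll c_2\ll c_3\ll c_4\ll k\ll N\ll N_1\ll M_1\ll M\ll c_*\ll L\ll k_1\ll k_2\ll N_2,$$
each large in terms of $q$, $|\Lambda|$ and the earlier ones.

The new word is valid. Only the conditions of (3) at $t$ and $t'$ involve both the cell and its context. Since $e_t\le k$ and $e_{t'+1}\ge-k$, these conditions depend on the cell only through its type, by (4).

Let $X$ and $Y$ be graphs of the two words. We must show $X\approx Y$. The *offset* of a cell vertex is $\min(\rho,\bar\rho)$.

### B.1 Cuts of Small Slack

The first lemma holds for every threshold $k$.

**Lemma 9.** *Fix a $k$-cell and $1\le c\le k$. A cut $\sigma$ of slack at most $c$ is either* early*, with $|\sigma^+|\le t$, or* late*, with the cell split and $|\sigma^+|\ge t'$.*

1. *If $\sigma$ is early and $v$ is in the cell, then $\sigma(v)=1$ implies $\bar\rho(v)\le2c$, and $\sigma(v)=-1$ implies $\rho(v)\le c$.*
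2. *If $\sigma$ is late, then $\sigma(a)\ne1$ implies $\rho(a)\le4c$ for $a\in A$, and $\sigma(b)\ne-1$ implies $\bar\rho(b)\le2c$ for $b\in B$.*
3. *Let $k\ge9c^2$ and $|A|,|B|>2c$. On the cell, early cuts take the value $1$ only on $A$ and $-1$ only on $B$, and one of these two values is taken by no early cut. Late cuts are either all $1$ on $A$ or all $-1$ on $B$. Which alternatives hold can be read from the differences $\Delta_j$ with $j\le t$ or $t'\le j\le h$.*

*Proof.* Put $p=|\sigma^+|$. The dichotomy follows from $\Delta_p\le c$.

(1) If $\sigma(v)=-1$, then $v$ has at most $c$ neighbours outside $\sigma^+$, so $d(v)\le p+c$. Removing a vertex of degree above $p$ from $\sigma^-$ lowers the slack, so $|\sigma^-|\le s_p+c$. Hence $\sigma(v)=1$ implies $\bar d(v)\le|\sigma^-|+c\le s_p+2c$. In a split cell we also have
$$d(a)-t\ge|A|-1+\rho(a),\qquad \bar d(b)-s_t\ge|B|-1+\bar\rho(b).$$
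This proves (1) and the first claim of (3).

(2) Let $t'\le j\le\min(p,h)$, and consider the $s_{j-1}$ vertices of degree below $j$. At most $c$ have value $0$, since each has a non-neighbour in $\sigma^+$. At most $c$ have value $1$. For $p>j$ the reason is the same. For $p=j$, exchanging the value of one with that of a vertex in $\{v_1,\dots,v_p\}\setminus\sigma^+$ lowers the slack. So $|\sigma^-|\ge s_{j-1}-2c$.

If $\sigma(a)\ne1$, then
$$\bar d(a)\ge|\sigma^-|-1-c\ge s_{j-1}-4c.\tag{5}$$
With $j=t'$ this gives $\rho(a)\le4c$. If $\sigma(b)\ne-1$, then $d(b)\ge p-1-c$. This gives $\bar\rho(b)\le2c$ and $p\le t'+c$.

(3) If no $j\in(t-c,t]$ has $\Delta_j\le c$, then $d(v)\le p+c$ excludes the value $-1$ for early cuts. Suppose instead that such a $j$ exists and that an early cut has $\sigma(v)=1$ in the cell. Then $e_i\le\bar d(v)-s_p\le2c$ for $\max(j,p)<i\le t+1$. So $\Delta_{t+1}\le c+2c^2\le k$, a contradiction.

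If no $j\in[t',\min(t'+c,h)]$ has $\Delta_j\le c$, then late cuts are $-1$ on $B$. Suppose instead that such a $j$ exists and that a late cut has $\sigma(a)\ne1$. Replace $j$ by $\min(j,p)$. By (5), $e_i\ge-4c$ for $t'\le i\le j$. So $\Delta_{t'-1}\le c+4c(c+1)\le k$, a contradiction. ∎

The second lemma lets us prescribe all edges at a few vertices.

**Lemma 10.** *Let $Z$ be a set of at most $j$ vertices of $G$. Suppose each $z\in Z$ has some $z^*\notin Z$ whose neighbourhood differs from that of $z$ in at most $j$ vertices. Let $G'$ arise by toggling at most $j$ pairs that meet $Z$, and let $\delta=d_{G'}-d_G$ vanish on $Z$. Suppose $\sum_v\sigma(v)\delta(v)\ge0$ for all cuts of $G$ of slack at most $8j^2$. Then some realisation of $G$ agrees with $G'$ on all pairs meeting $Z$.*

*Proof.* We need a graph on $V\setminus Z$ with degrees $d_{G-Z}-\delta$. Their sum is even. A cut $\sigma$ has slack $\operatorname{sl}_{G-Z}(\sigma)+\sum_v\sigma(v)\delta(v)$ for these degrees. This is non-negative if $\operatorname{sl}_{G-Z}(\sigma)\ge j$.

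Otherwise extend $\sigma$ by $\sigma(z)=\sigma(z^*)$. Each $z$ adds cost at most $j+2(2j+1)$. The extension has slack at most $8j^2$ in $G$, so the hypothesis applies. ∎

### B.2 The Setting

Let $\tau$ be the cut defined, as in Appendix A, by the prefix before the cell. Let $\tau'$ be defined by the prefix including the cell, or put $\tau'=\tau$ if the cell is central.

A pair with one end in $A$ and the other in $B$ is *inner*, and its ends are *opposite*. Every other pair meeting the cell has a *standard* status, the one that costs nothing under both $\tau$ and $\tau'$. In any realisation at most $2k$ pairs are non-standard. A cell vertex is *clean* if it lies on none of them. For a clean vertex, $\rho$ and $\bar\rho$ count its opposite neighbours and non-neighbours.

We now choose a constant $c$, some *special* vertices, and a set $F$ of *free* vertices. A special vertex is either *high*, with $\bar\rho\le4c$, or *low*, with $\rho\le4c$.

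**Lopsided cells.** Call the cell *lopsided* if a side has at most $N_1$ vertices. Each $e_i$ is at most the size of the cell, so the cell has at least $\sqrt{k_2-k}$ vertices. A lopsided cell is therefore split. Put $c=c_1$. The vertices of the small side are special if their offset is at most $4c$, and free otherwise. By Lemma 9, cuts of slack at most $c$ agree with $\tau$ or $\tau'$ on $F$.

**Other cells.** Apply Lemma 9(3) with $c_4$. It selects one *group* of special vertices for the early cuts, either $\{a\in A\mid\bar\rho(a)\le4c\}$ or $\{b\in B\mid\rho(b)\le4c\}$. In a split cell it selects a second group for the late cuts, either $\{a\in A\mid\rho(a)\le4c\}$ or $\{b\in B\mid\bar\rho(b)\le4c\}$. The selection is the same for $X$ and $Y$. All other cell vertices are free. No high vertex is opposite a low one, and for $c\le c_4$ we have:

**(P)** On the cell, every cut of slack at most $c$ arises from $\tau$ or $\tau'$ by raising values at high vertices and lowering values at low vertices.

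The *kind* of a free vertex is its side and feature. The kind of a special vertex also records its offset and whether it is high. A kind is *abundant* if it has more than $N$ vertices. Each side has an abundant kind.

Choose $i\in\{1,2,3\}$ and $c=c_{i+1}$ so that every group with an abundant kind has one of offset at most $4c_i$. This is possible because each group rules out at most one value of $i$.

**Net degrees.** By *default*, an inner pair is an edge exactly when one of its ends is high. A *deviation* is an inner pair with the other status. A special vertex lies on at most $4c+2k$ deviations. A clean vertex is *plain* if it has no deviation to a special vertex.

The *net degree* $\nu(v)$ is $d(v)$ minus the number of standard or default edges at $v$. Thus $\nu=\rho$ on low vertices and $\nu=-\bar\rho$ on high ones. The graphs $X$ and $Y$ have the same vertices outside the cell, with the same net degrees. If the cell is split, they have the same *balance*
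$$\sum_A\nu-\sum_B\nu=\Delta_t-\Delta_{t'}.$$
If the cell is not lopsided, they also have the same abundant kinds and equally many vertices of each other kind. We summarise this by saying that they *match*.

These properties survive renaming the sides. They survive complementing both graphs, which negates cuts and exchanges high and low; defaults and net degrees are then computed afresh. They also survive the following operation.

**(E)** Add to $F$ new plain vertices of abundant free kinds, each with more than $c$ neighbours and more than $c$ non-neighbours among the old opposite free vertices.

Indeed, a cut of slack at most $c$ restricts to such a cut of the old graph. Its values on $F$ then force the value of $\tau$ or $\tau'$ at each new vertex.

### B.3 Gadgets and Reservoirs

This subsection uses only the properties listed in B.2.

A *gadget* $\Gamma$ consists of new vertices and deviations. Each new vertex has a side and a feature, and may be declared high. A deviation joins two opposite new vertices, or else joins a new non-high vertex to an opposite free vertex. The latter is an *attachment*. The *load* of $\Gamma$ on $u\in F$ is the number of attachments at $u$.

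In $G+\Gamma$ all other new pairs have their standard or default status. We write $m\Gamma$ for $m$ disjoint copies, so $G+q\Gamma\equiv_qG+(q+1)\Gamma$. Two gadgets are used throughout:

* $[T]$ is one non-high vertex attached to the set $T$.
* The *biclique* $K(a,b)$ consists of $b$ non-high vertices of $A$ completely joined to $a$ non-high vertices of $B$, with $a,b\ge1$. It has one feature on each part and no attachments.

Reducing a parameter of a biclique to $q$ preserves $\equiv_q$.

In this subsection we take $\approx$ with respect to enriched features, which also record the side, being high, and the values of $\tau$ and $\tau'$. This implies the original relation. It is preserved when the same biclique is added to both graphs. We say that $X$ *has a reservoir* if $X\approx X+q\Gamma_0$ for some biclique $\Gamma_0$.

Fix a gadget $\Omega$ with $X\approx X+\Omega$. Call $\Gamma$ *absorbed* if $H+\Gamma\approx H$ for every $H$ of the form $X+\Omega+\Theta$, where $\Theta$ is a gadget. The following rules hold.

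**(A1)** Sums and summands of absorbed gadgets are absorbed. So is $\Gamma$ if $q\Gamma$ is a summand of $\Omega$. Absorption depends only on the new vertices, their net degrees and the loads.

**(A2)** Suppose that for every such $H$ there is an absorbed $\Pi$ for which $H+\Pi$ has a realisation of the form $G+q\Gamma$. Then $\Gamma$ is absorbed.

**(A3)** Let $\Gamma$ be absorbed, and let $\Gamma'$ have the same new vertices and net degrees. Suppose their loads differ by $\mathbf 1_u-\mathbf 1_{u'}$ with $u,u'$ on one side, or by $\pm(\mathbf 1_u+\mathbf 1_v)$ with $u\in A$ and $v\in B$. Then $\Gamma'$ is absorbed.

For (A2), note that
$$H+\Gamma\approx H+\Pi+\Gamma\simeq G+(q+1)\Gamma\equiv_q G+q\Gamma\approx H.$$
This gives the claim about summands, and the rest of (A1) is immediate.

For (A3), change the degrees of $X$ by $q$ times the load of $\Gamma$ minus that of $\Gamma'$. Slacks of at most $c$ are unaffected, and all others change by at most $2q\le c$. So the new degrees belong to a graph $X'$. Then $X'+q\Gamma'$ is a realisation of $X+q\Gamma$, and (A2) applies.

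**Lemma 11.** *Let $X$ and $Y$ match and have reservoirs, and let each side have an abundant kind that is not high. If $F$ meets exactly one side, assume also that each graph has a realisation in which some free vertex has $q^2$ opposite low neighbours. Then $X\approx Y$.*

*Proof.* Let $\Gamma_0=K(a,b)$ be a reservoir of $X$ with $a,b\le q$, and put $\Omega=q\Gamma_0$. A *filler* is a new vertex with the side, feature and net degree of a vertex of $\Gamma_0$. Adding copies of $\Gamma_0$ supplies as many fillers as we wish.

We repeatedly *fill* a graph. This means raising the net degrees of some non-high cell vertices and lowering those of some high ones, using deviations to a large supply of fillers. Use a separate filler for each unit of change. The remaining demands of the fillers are bounded and mostly positive. By Gale–Ryser or Erdős–Gallai, they can be met among the fillers whenever their totals on the two sides agree, or have even sum in a central cell. This condition holds whenever we are restoring the net degrees of an existing graph or gadget.

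*Step 1: every $u\in F$ has positive load in an absorbed gadget made of fillers.* If $F$ meets both sides, replace an edge of $\Gamma_0$ by two attachments and use (A3).

Otherwise, say $F\subseteq A$, and let $u$ have $q^2$ opposite low neighbours. By filling, there is a gadget $\Gamma$ of fillers whose only load is $b$ at $u$. Delete $qb$ edges from $u$ to low neighbours, build $q\Gamma$ from spare fillers, and fill. By (A2), $\Gamma$ is absorbed. By (A3), its attachments can be moved to any free vertex.

*Step 2: domination.* Let $\Gamma'$ be absorbed, with non-negative net degrees on its non-high vertices. Suppose it contains the non-filler vertices of $\Gamma$ with the same net degrees, and has at least the loads of $\Gamma$. Filling gives a gadget $\Gamma''$ such that $\Gamma+\Gamma''$ has the same vertices, net degrees and loads as $\Gamma'+m\Gamma_0$, for large $m$. So $\Gamma$ is absorbed. In particular, all gadgets made of fillers are absorbed.

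*Step 3: abundant kinds.* Let $\kappa$ be an abundant special kind. By filling, there is a gadget $\Gamma$ without attachments made of $2ab$ vertices of kind $\kappa$ and fillers. Given $H$, add a filler gadget $\Pi$ with large loads on all of $F$, and many copies of $\Gamma_0$.

Undo the deviations of $\Pi$, and those at $2abq$ clean vertices of $X$ of kind $\kappa$. Every other vertex whose net degree must now be lowered is high. This is because no low vertex is opposite a high one, and the free vertices have lost their large loads. Build $q\Gamma$ from the chosen vertices and spare fillers, and fill. By (A2), $\Gamma$ is absorbed.

Now let $\kappa$ be an abundant free kind, say in $A$, and let $g\ge q$. Given $H$, choose $qb$ clean vertices of $X$ of kind $\kappa$. Raise their net degrees to a common value $g'\ge q$ with a filler gadget. One further vertex of kind $\kappa$ takes any load needed to balance this gadget.

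Undo the deviations at the chosen vertices, turn them and spare fillers into $qK(g',b)$, and fill. Adding $K(g,b)$ is $\equiv_q$-equivalent to adding $K(g',b)$. So the argument for (A2) shows that $K(g,b)$, with its $A$-vertices of kind $\kappa$, is absorbed.

Call a gadget *legal* if each of its vertices is a filler, has an abundant special kind, or has an abundant free kind and net degree at least $q$. By Steps 1–3, all legal gadgets are absorbed.

*Step 4: a common extension.* The abundant non-high kinds give a biclique $\Gamma_1$ that is legal for both graphs. We have
$$X\approx X+\Omega\approx X+\Omega+q\Gamma_1\approx X+q\Gamma_1,$$
and likewise for $Y$. After reducing the parameters of $\Gamma_1$ to at most $q$, we may therefore use the same $\Gamma_0$ for both.

Choose a legal $\Theta$ such that $X+\Theta$ has at least as many vertices of each abundant kind as $Y$. Arrange also that all its vertices of free kinds have net degree at least $q$ and at least every net degree in $Y$. Map the cell of $Y$ injectively into $X+\Theta$, preserving kinds.

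The unmatched vertices are fillers or have abundant kinds. Add them to $Y$ and fill up to the net degrees of $X+\Theta+m\Gamma_0$, for large $m$. This is possible because the balances agree, or the parities in a central cell. We obtain a legal $\Theta'$ with
$$X\approx X+\Omega+\Theta+m\Gamma_0\simeq Y+\Omega+\Theta'\approx Y.\qquad∎$$

**Lemma 12.** *Let the cell not be lopsided, and let $X$ have a realisation of the form $G+q[T]$ with $r=|T|\ge1$ and $T\subseteq A$. If the cell is split, assume that $A$ has an abundant free kind and that $r<|F\cap A|-q$. Then $X$ has a reservoir.*

*Proof.* Take $\Omega=q[T]$. By (A3), $[T']$ is absorbed for every $r$-subset $T'$ of $F\cap A$. As in Step 4 above, it suffices to absorb a biclique.

In a central cell, start from $2r[T]$. Replacing two attachments by an edge, $r^2$ times, gives $K(r,r)$. Apply (A3).

In a split cell, take a set $Z$ of $q$ clean vertices of one free kind in $A$. For each $w\in B$, choose its neighbours in $F\cap A$ afresh, keeping their number. Do this so that $w$ is adjacent to all or none of $Z$, and has no deviation to $Z$ if it is special. There is room because $|F\cap A|>N$. The resulting graph $X^*$ differs from $X$ only in its degrees on $F\cap A$, and their sum is unchanged.

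Fix an $(r-1)$-subset $T_0$ of $(F\cap A)\setminus Z$. Let $\Pi^*$ consist of $m$ copies of $[T_0\cup\{z\}]$ for each $z\in Z$, and $m$ copies of $[T']$ for each $r$-subset $T'$ of $(F\cap A)\setminus Z$. Every vertex of $F\cap A$ lies in at least $m$ of these sets and outside at least $m$ of them. For large $m$, (GR) gives a sum $\Pi$ of gadgets $[T']$ with $|T'|=r$, including $q[T]$, such that $X^*+\Pi^*$ is a realisation of $X+\Pi$.

In this realisation the vertices of $Z$ are the centres of $q$ copies of a star gadget $S$. Its leaves are attached to $T_0$, and its centre may have attachments in $B$. So $X\approx X+\Pi+qS$, and we take $\Pi+qS$ as the new $\Omega$.

For each attachment of the centre, add a gadget $[T_0\cup\{u\}]$. Use (A3) to replace that attachment and the one at $u$ by an edge. This yields an absorbed star with $m'$ leaves and an unattached centre. By (A3), its leaves may be attached to any $(r-1)$-subset of $F\cap A$.

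Take one such star for each set $T\setminus\{u\}$ with $u\in T$. Their sum has the same vertices, net degrees and loads as $K(m',r)+(r-1)m'[T]$. By (A1), $K(m',r)$ is absorbed. ∎

### B.4 Finding a Repeated Part

Since the cell is tall, it contains a $k_1$-cell with $w\ge\sqrt{k_2-k_1}$ vertices. We call it the *core* and denote its sides by $A'$ and $B'$.

**Lemma 13.** *Suppose there are at most $N_1$ special vertices. Every plain non-special vertex $v$ of the core has an opposite neighbour and an opposite non-neighbour in $F$.*

*Proof.* Otherwise $\rho(v)$ is the number of opposite high vertices, or $\bar\rho(v)$ is the number of opposite low vertices. Put $K=k+4cN_1\le k_1$. In each of the four cases, (2) gives a bound that keeps $v$ out of every $k_1$-cell.

* Let $v\in B$, with $\rho(v)$ counting high vertices. These come first in $A$ and have $e_i\le4c$. So $\Delta_i\le K$ for $t\le i\le\min(d(v),h)$.
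* Let $v=v_j\in A$, with $\bar\rho(v)$ counting low vertices. For $t<i\le\min(j,h)$ we have $e_i\le N_1$, and $e_i\le0$ once $i>t+4c$. So $\Delta_i\le K$ in this range.
* Let the cell be split and $v\in B$, with $\bar\rho(v)$ counting low vertices. These come last in $A$ and have $e_i\ge-4c$. So $\Delta_{d(v)}\le K$.
* Let the cell be split and $v=v_j\in A$, with $\rho(v)$ counting high vertices. For $j\le i\le t'$ we have $e_i\ge-N_1$, and $e_i\ge0$ if $i\le t'-4c$. So $\Delta_i\le K$ for $j-1\le i\le t'$. ∎

In the next two lemmas the cell is not lopsided and no special kind is abundant. In particular, there are at most $N_1$ special vertices.

**Lemma 14.** *After replacing $X$ by an $\approx$-equivalent matching graph, there are $M_1$ plain free vertices with the same side, feature and degree. Each has an opposite neighbour and an opposite non-neighbour in $F$.*

*Proof.* If some degree occurs more than $M$ times in the core, this follows from Lemma 13. So assume that none does. Then $|A'|\le M|B'|$ and $|B'|\le M|A'|$. In this proof offsets refer to the core. All but $4LM$ of its vertices have offset at least $L$.

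*Progressions.* On each side, the vertices of offset at least $L$ with a suitable feature have at least $\varepsilon w$ distinct degrees. These lie in an interval of length $w$, and $\varepsilon>0$ depends only on $M$ and $|\Lambda|$.

Szemerédi's theorem (1975) says that a subset of fixed positive density of a long enough interval contains an arithmetic progression of any prescribed length. Apply it to blocks of constant length. By the pigeonhole principle, each side has linearly many disjoint progressions of degrees, of length $2^qM_1$, with a common bounded difference and a common residue modulo that difference.

Put $m=2^q$. Let $\alpha$ be the difference on $A'$. On $B'$ keep only every $M_1$-th term, so that the difference is some $\beta\ge M_1$. Select $\beta$ progressions in $A'$ and $\alpha$ progressions in $B'$, all disjoint and with $m$ terms each. Their vertices form a set $Z$ whose size $\lambda$ is bounded in terms of $M$.

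*A pattern on $Z$.* Make the vertices selected in $A'$ a clique, and those selected in $B'$ an independent set. Join an $i$-th term from $A'$ to a $j$-th term from $B'$ exactly when $i+j>m$. Along each progression, the degrees inside $Z$ now grow by the required difference.

So all terms of a progression need the same number of neighbours outside $Z$. Give them the initial segment of $V\setminus Z$ of that size, in rank order, and call it their *template*. The template of $z$ ends within $2\lambda$ of rank $d(z)$. This is on the opposite side of the core, at least $L-2\lambda-1$ ranks from the ends of that side.

Call a vertex outside $Z$ *unstable* if its degree is within $\lambda$ of that of the last vertex of some template. There are at most $\lambda(2\lambda+1)M$ such vertices. Since $L$ is large, they and $Z$ lie in the set $U\subseteq F$ of core vertices of offset above $4c_*$.

*The pattern extends to a realisation.* The residual degrees on $V\setminus Z$ have even sum. Suppose some cut $\sigma$ has negative slack for them. By (1), we may take $\sigma$ monotone in the residual degrees, with ties broken by rank. The templates can reverse the order of two vertices only if both are unstable. So $\sigma$ is non-increasing in rank on the stable vertices.

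Extend $\sigma$ to each $z\in Z$ by looking only at stable vertices. Put $\sigma(z)=-1$ if its template lies in $\sigma^+$, put $\sigma(z)=1$ if its template meets $\sigma^-$, and put $\sigma(z)=0$ otherwise. Pairs between $Z$ and stable vertices then cost nothing. The other pairs meeting $Z$ cost at most $c_*$ in total.

The residual slack equals $\operatorname{sl}_X(\sigma)$ minus this cost, so $\operatorname{sl}_X(\sigma)<c_*$. Apply Lemma 9 to the core. On $U$, either $\sigma$ is zero, or the core is split and $\sigma$ is $1$ on $A'$ and $-1$ on $B'$. In both cases the prescribed pairs inside $U$ cost nothing. The residual slack is therefore $\operatorname{sl}_X(\sigma)\ge0$, a contradiction.

*Enlarging the pattern.* Group the $i$-th terms from $A'$ with the $(m+1-i)$-th terms from $B'$. The game argument of Section 2 lets us increase $m$ while preserving $\equiv_q$. Each template ends far inside the opposite free vertices. So all vertices of the pattern are plain, and the enlargement is an instance of (E).

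The $\beta$ progressions in $A'$ stay congruent modulo $\alpha$ and keep their relative displacements. Once they are long enough, they share a degree. ∎

**Lemma 15.** *The graph given by Lemma 14, or its complement, has a reservoir.*

*Proof.* By Ramsey's theorem, the $M_1$ vertices contain a clique or independent set $C$ whose size $m$ is large in terms of $k$. Let $O$ be the set of opposite free vertices outside $C$. All vertices of $C$ have the same number $r$ of neighbours in $O$. For $u\in O$, put $x_u=|N(u)\cap C|$.

Among the realisations that change no pair meeting $C$ except those between $C$ and $O$, choose one that maximises $\sum_u x_u^2$.

Suppose first that some $r$-subset $T$ of $O$ contains every $u$ with $x_u>m-q$ and no $u$ with $x_u<q$. By (GR), we can give $q$ vertices of $C$ the same neighbourhood $T$ in $O$.

Otherwise, every vertex of $C$ has a neighbour $u$ with $x_u<q$, or every vertex of $C$ has a non-neighbour $u$ with $x_u>m-q$. So there is a set $C'\subseteq O$ of at least $m/(q^2|\Lambda|)$ vertices with a common feature and a common value $x$, where $0<\min(x,m-x)<q$.

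Any $u,u'\in C'$ have the same neighbours outside $C\cup\{u,u'\}$. Indeed, suppose a vertex $y$ there is adjacent to $u'$ but not to $u$. Replace the edge $yu'$ by $yu$, and use (GR) to change $(x_u,x_{u'})$ to $(x-1,x+1)$. This preserves all degrees and increases the sum of squares.

Hence $C'$ is a clique or an independent set. Its vertices are plain, since a non-standard pair or a deviation to a special vertex would be repeated throughout $C'$. Give $q$ of them the neighbourhood in $C$ of one further vertex of $C'$. This takes at most $2q^2$ toggles. The resulting change of degrees is supported on $C$ and has sum zero. By (P) and Lemma 10, some realisation has these neighbourhoods.

In both cases we have $q$ plain twins, each with an opposite neighbour and an opposite non-neighbour in $F$. In a central cell, apply Lemma 12 to the graph if the twins are independent, and to its complement if they form a clique. In a split cell, the twins have more than $q$ non-neighbours or more than $q$ neighbours among the opposite free vertices. Apply Lemma 12 to the graph or its complement accordingly. ∎

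### B.5 Completing the Proof

**Case 1: the cell is lopsided.** Name the sides so that $|A|\le N_1$. Classify the vertices of $B$ by feature and $\rho$, and call a class *frequent* if it has more than $M$ vertices. The graphs $X$ and $Y$ have the same frequent classes and equally many vertices in each other class.

A frequent class contains more than $4c+2k+q$ clean vertices with the same neighbours in $A$. They are plain, so they are copies of some $[T]$. Let $\Omega$ contain $q$ copies of this gadget for each frequent class. Then $X\approx X+\Omega$. By (A3), every $[T']$ belonging to a frequent class is absorbed, and the same holds for $Y$. Some class has more than $M$ vertices in the core. By Lemma 13, it has $0<r=|T|<|F|$.

Identify the small sides of $X$ and $Y$, respecting features, the high and low vertices, and their offsets. Add absorbed vertices to both extended graphs until all classes have equal sizes. The net degrees now agree except on $F$, where their sums agree by the balance.

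Add to $Y$ many copies of $[T']$ for every $r$-subset $T'$ of $F$. By (GR), we can add equally many such gadgets to $X$ so that the net degrees agree on $F$ too. Hence $X\approx Y$.

**Case 2: the cell is not lopsided, and some special kind is abundant.** After complementing and renaming sides, $B$ has an abundant low kind of offset $b\le4c_i$. Then $A$ has no high vertex.

Clean vertices of this kind have neighbourhoods differing in at most $2b+2$ vertices. By (P), a cut of slack at most $c$ attains its maximum over $A$ at every free vertex of $A$. Since $c=c_{i+1}\gg c_i$, Lemma 10 gives the following.

**(∗)** For $q^2$ clean vertices of this kind, we may move any of their inner edges to free vertices of $A$, and obtain the resulting neighbourhoods in a realisation.

Suppose $A$ has no abundant special kind. Then the cell is split and $A$ has an abundant free kind. By (∗), some realisation contains $q[T]$ with $|T|=b$. Lemma 12 gives a reservoir.

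Suppose instead that $A$ has an abundant special kind, as it always does in a central cell. Then it has a low one of offset $a\le4c_i$, and there are no high vertices. Choose $qb$ clean vertices of this kind and $qa$ further clean vertices of the kind in $B$. Replace their inner edges by $qK(a,b)$.

The other cell vertices only lose degree, and in a split cell the two sides lose equal totals. By (P), cuts of slack at most $c$ satisfy $\sigma(u)+\sigma(v)\le0$ for all $u\in A$ and $v\in B$. So Lemma 10 applies, and again we have a reservoir.

The same argument applies to $Y$. The additional hypothesis of Lemma 11 follows from (∗). If $F\subseteq B$ we use (∗) with the sides exchanged, which is possible because this occurs only in the second situation. Hence $X\approx Y$.

**Case 3: the cell is not lopsided, and no special kind is abundant.** By Lemmas 14 and 15, we may assume that $X$ or its complement has a reservoir, and likewise for $Y$. We connect them through a third graph.

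Let $T$ be half of $F\cap A$. Form $G$ from $X$ by adding $q[T]$, using an abundant free kind of $B$. In a central cell add $q$ further such vertices, and make these a clique. By (E), $G$ matches $X$ and $Y$. By Lemma 12, both $G$ and its complement have reservoirs.

Both sides have abundant free kinds. So Lemma 11, applied to the graphs or to their complements, gives $X\approx G\approx Y$. ∎
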